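# Signal and Noise Do Not Decompose: The Interaction Term in the Excess Risk Dynamics of Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Teng, Ma and Yuan proposed to bound the excess risk of training on noisy labels by the excess risks of two simpler runs, one on clean labels and one on pure noise. They proved this for overparameterized linear regression and supported it experimentally for neural networks. We show that it fails for overparameterized networks of every depth and width, with any non-polynomial analytic activation satisfying mild conditions, from almost every initialization of the upper layers. Both simpler runs interpolate and are consistent, while the noisy run interpolates and is inconsistent. The cause is an interaction between signal and noise. For any smooth network with an identifiable clean solution, we compute the risk of the gradient flow interpolant to leading order: it is an explicit multiple of $\sigma^4$, where $\sigma^2$ is the noise variance. This leads to a corrected decomposition that holds at all times. Without identifiability, a monotonicity formula shows that memorization acts as a negative penalty on input sensitivity. As a consequence, the decomposition fails for deep tanh networks even when the ground truth is linear.

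## 1 Introduction

Neural networks fit true labels quickly and random labels slowly (Zhang et al., 2017). This suggests studying the two tasks separately. Teng, Ma and Yuan (2022) made the idea precise by comparing three runs on the same inputs: standard training on noisy labels, bias training on clean labels, and variance training on the noise alone. Call their excess risks ER, BER and VER. In the function norm that they use for neural networks, their *Dynamics Decomposition Condition* (DDC) reads

$$\sqrt{\mathrm{ER}(T)}\le a\Big(\sqrt{\mathrm{BER}(T)}+\sqrt{\mathrm{VER}(T)}\Big)+o(1)\qquad(n,T\to\infty).\tag{DDC}$$

For linear regression this holds in every dimension, with $a=1$ and no remainder. If it held for networks, uniformly in the input dimension, benign overfitting would reduce to two separate questions: whether clean data are learned, and whether pure noise is fitted harmlessly.

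We show that affirmative answers to both questions are not enough. We work in the standard model of benign overfitting, with a few informative coordinates and many nuisance coordinates. The nuisance coordinates let the first layer attach a private offset to each training point. These offsets absorb the noise, and they are absent at test time. In a nonlinear network the remaining weights adapt to them. This adaptation is quadratic in the noise, so it does not average out. It also depends on where the signal has taken the network, so variance training can miss it entirely.

The paper makes three contributions.

- **The interaction term.** For every smooth network with an identifiable clean solution, we find the limit of noisy gradient flow to second order in the noise. We also prove a corrected decomposition for all times (Theorem 1).
- **Failure at every depth and width.** For activations including tanh, GELU and SiLU, we construct problems with $\mathrm{BER}\to0$ and $\sup_T\mathrm{VER}(T)\to0$, but $\mathrm{ER}(\infty)\asymp\sigma^4$ (Theorem 2). No constant $a$, vanishing remainder or change of clock restores DDC. Replacing $\sqrt{\mathrm{VER}}$ by the *generalization gap* of variance training does.
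- **A law for arbitrary networks.** During the early part of memorization, training is nearly stationary for the risk *minus* a growing multiple of the input sensitivity (Theorem 3). For tanh networks and a linear ground truth, this refutes DDC at all but finitely many attainable signal strengths (Theorem 4).

### 1.1 Related Work

**Benign overfitting.** Our data model follows Bartlett et al. (2020), Zhou et al. (2020) and Shamir (2022). Barzilai and Shamir (2026) treat linear predictors with general norms. Frei et al. (2022) and Cao et al. (2022) prove benign overfitting for two-layer classifiers, where a small bias in the output need not affect its sign.

**Failure of benign overfitting.** The closest work is Shamir (2022), who showed that a single neuron is generally inconsistent in this model. That result contains the width-one case of our phenomenon. Its proof inverts the activation to obtain a linear problem. With two or more neurons the labels do not determine the preactivations, and the training dynamics must be followed. Inconsistency in fixed dimension, as in Karhadkar et al. (2026), concerns a different regime.

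**Pure noise and label noise.** Montanari and Urbani (2025) study both pure-noise and noisy training of two-layer networks by dynamical mean-field theory. Label noise that is *resampled* at every step penalizes squared gradients of the output (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). Theorem 3 finds the opposite sign for noise that is fixed and memorized.

**Borrowed ideas.** The offsets are incidental parameters in the sense of Neyman and Scott (1948). Related curvature biases occur in nonlinear errors-in-variables models (Amemiya and Fuller, 1988). Our monotone quantity is modeled on the rescaled energies of Giga and Kohn (1985) and Huisken (1990).

## 2 Preliminary

**Data distribution.** The input is $(u,\xi)$ and the label is $y=f^*(u)+\epsilon$. Here $u,\xi,\epsilon$ are independent and $f^*$ is continuous. The law of $u\in\mathbb R^k$ is fixed and has compact support $\mathcal U$. The noise has a fixed law with mean zero, variance $\sigma^2$ and $|\epsilon|\le V$. The nuisance part satisfies

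$$\xi\sim\mathcal N\Big(0,\frac{n\lambda}{D}I_D\Big),\qquad D\ge n^3,\qquad \lambda=\lambda_n\to0 .$$

For linear regression, $\xi$ acts as a ridge penalty $\lambda$ and overfitting is benign. The choice $\lambda=1/n$ gives $|\xi|\approx1$.

**Networks and training.** A network is a map $F(\theta,u,W\xi)$. The matrix $W\in\mathbb R^{m\times D}$ is the part of the first layer that reads $\xi$, and $\theta$ collects all other trained weights. We assume that $F(\theta,u,h)$ is smooth and that $\nabla_hF$ grows at most polynomially in $h$, locally uniformly in $(\theta,u)$.

We run gradient flow on half the mean squared training error, starting from $(\theta_0,0)$. Let $h_i=W\xi_i$ be the offsets and $e_i=y_i-F(\theta,u_i,h_i)$ the residuals. Let $\Psi_i$ and $Q_i$ denote $\nabla_\theta F$ and $\nabla_hF$ at $(\theta,u_i,h_i)$. With $\langle\cdot\rangle$ denoting the sample average,

$$\dot\theta=\langle e\Psi\rangle,\qquad \dot h_i=\lambda\sum_jK_{ij}e_jQ_j,\qquad K_{ij}=\frac{\xi_i\cdot\xi_j}{n\lambda}.\tag{1}$$

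Thus the signal is learned on the time scale $1$, and the offsets move on the time scale $1/\lambda$. Put

$$R(\theta)=\mathbb E\big(F(\theta,u,0)-f^*(u)\big)^2 .$$

The *population flow* $\bar\theta_T$ is the gradient flow of $R/2$ from $\theta_0$.

**ER, BER and VER.** The three runs share their inputs and initialization. They use the labels $y_i$, $f^*(u_i)$ and $\epsilon_i$. Their excess risks are the squared $L^2$ distances of the trained networks from $f^*$, $f^*$ and $0$, respectively. We write $\mathrm{Gap}(T)$ for the test mean squared error of variance training minus its training mean squared error.

**Conventions.** Limits and $o(1)$ terms are in probability as $n\to\infty$, and "whp" means with probability tending to one. Positive constants $c,C$ may depend on the network and the fixed laws, but not on $n,D,\lambda$. We write $\|e\|_n^2=\langle|e|^2\rangle$ and $\|e\|_\infty=\max_i|e_i|$. The norm of $W$ is the Frobenius norm. The *logarithmic measure* of a set of times is $\int dT/T$ over that set.

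**Lemma 1.**

(a) Whp, $\max_i\sum_j|K_{ij}-\mathbf 1_{i=j}|\le n^{-1/3}$.

(b) While $\theta_T$ and $\|h\|_n$ are bounded, $\sqrt{\mathrm{ER}(T)}=\sqrt{R(\theta_T)}+O(1/n)$. The analogous statements hold for the other runs.

(c) On every fixed time interval, standard and bias training satisfy $\theta_T\to\bar\theta_T$ and $\|h\|_\infty\to0$ uniformly.

We always work on the event in (a).

## 3 Decomposition under Identifiable Regimes

**Settings.** We first suppose that the clean problem determines the weights locally.

**Assumption 1 (Identifiability).** The population flow converges to a point $\theta^*$ with $R(\theta^*)=0$. At $(\theta^*,u,0)$, write

$$\psi=\nabla_\theta F,\quad q=\nabla_hF,\quad s=|q|^2,\quad A=\nabla_\theta\nabla_hF,\quad B=\nabla_h^2F .$$

Then $H=\mathbb E[\psi\psi^\top]$ is positive definite, and $s>0$ on $\mathcal U$.

The weights may move far from their initialization. Define

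$$J=\mathbb E\Big[\frac{Aq}{2s^2}-\frac{q^\top Bq}{s^3}\,\psi\Big],\qquad \Delta=\Big(\mathbb E\frac{\psi\psi^\top}{s}\Big)^{-1}J .\tag{2}$$

**Theorem 1 (Interaction Term).** Under Assumption 1 there are $V_0,C>0$, independent of the noise law, such that the following hold whenever $0<V\le V_0$.

(a) Uniformly in $T\ge0$,
$$\sqrt{\mathrm{ER}(T)}\le\sqrt{\mathrm{BER}(T)}+CV^2\min\{\lambda T,1\}+o(1).$$

(b) Whp, standard training converges to a network that interpolates the data, and
$$|\theta_\infty-\theta^*-\sigma^2\Delta|\le CV^3,\qquad \big|\mathrm{ER}(\infty)-\sigma^4\,\Delta^\top H\Delta\big|\le CV^5 .$$

For example, take $F=\theta(u+h)$ with $\mathbb Eu^2=1$ and $\theta^*>0$. If $K=I$, the flow conserves $\lambda\theta^2-\langle(u+h)^2\rangle$. Interpolation then forces $\theta_\infty^2\to(\theta^*)^2+\sigma^2$. This agrees with (2), which gives $\Delta=1/(2\theta^*)$.

<u>Comparison with linearized models.</u> If $F$ is affine in $(\theta,h)$, then $J=0$. The interaction term is therefore absent from the tangent model, even when the tangent is taken at the trained clean solution.

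<u>Comparison with stability.</u> For $\lambda=1/n$, the correction in (a) is at most $CV^2T/n$. This has the order of the stability bounds of Hardt et al. (2016) and Teng et al. (2022). Here it bounds the square root of the risk, in a nonconvex problem.

**Proof Sketch.** After the signal is learned, the residuals decay on the time scale $1/\lambda$, and $\theta$ stays near equilibrium. To first order in the noise, only the offsets move. To second order, $h_i$ is a quadratic function of the accumulated residual of sample $i$. Integrating the equilibrium condition and imposing interpolation then gives a linear equation for $\theta_\infty$. Appendix B has the details. ∎

### 3.1 Fully Connected Networks

**Settings.** Consider the network $x\mapsto g_\vartheta(W_1x)$ of depth $L\ge2$ and arbitrary fixed widths, where

$$g_\vartheta(z)=W_L\varphi\big(\cdots W_2\varphi(z)\big),\qquad \vartheta=(W_2,\dots,W_L).$$

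The input is $x=(\rho u,\zeta)$, with $u$ scalar, $\zeta\sim\mathcal N(0,I_D)$ and $\rho^2=D/(n\lambda)$. We assume

$$(\log n)^{-1/4}\le\lambda\to0 .$$

All layers are trained at the same rate, from $W_1=0$ and $\vartheta=\vartheta_0$. Time is measured in units of $\rho^{-2}$, the order of the inverse top eigenvalue of the input covariance.

Put $(b,W)=\rho W_1$ and $\xi=\zeta/\rho$. Then $(b,W)$ follows (1), and $\vartheta$ follows its gradient at the rate $\rho^{-2}\le n^{-2}$. We call $F(b,u,h)=g(bu+h)$, with $g=g_{\vartheta_0}$, the *frozen* network.

**Theorem 2 (Failure at Every Depth and Width).** Let $\varphi$ be real analytic on $\mathbb R$ and not a polynomial. Suppose $\varphi(0)=0\ne\varphi'(0)$ and $\varphi'$ is polynomially bounded. For almost every $\vartheta_0$, there are a centered law of $u$ on $[-1,1]$, a realizable target $f^*$ and $\Gamma>0$ with the following property. Let $\epsilon=\sigma\epsilon_0$, where $\epsilon_0$ is bounded with mean zero and variance one, and let $\sigma>0$ be fixed and sufficiently small.

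(a) Whp all three runs converge to interpolants. For every sequence $T_n\to\infty$,
$$\sup_{T\ge0}\mathrm{VER}(T)\to0,\qquad\sup_{T\ge T_n}\mathrm{BER}(T)\to0 .\tag{3}$$

(b) Whp, $\mathrm{ER}(\infty)=\Gamma\sigma^4+O(\sigma^5)$.

(c) Uniformly in $T\ge0$, $\ \sqrt{\mathrm{ER}(T)}\le\sqrt{\mathrm{BER}(T)}+C\,\mathrm{Gap}(T)+o(1)$.

Parts (a) and (b) contradict DDC for every $a$. They still do so if variance training is read at any other time and bias training at any diverging time. Part (c) is a valid replacement. At $T=\infty$ it is tight up to a constant, since $\mathrm{Gap}(\infty)\to\sigma^2$.

**Proof Sketch.** Variance training is consistent because $u$ is centered and independent of its labels. For the other two runs we use Theorem 1 and two lemmas, proved in Appendix C.

**Lemma 2.** For almost every $\vartheta_0$, there are a centered law of $u$ on $[-1,1]$ and a target $f^*(u)=g(b^*u)$ for which the frozen network satisfies Assumption 1 with $J\ne0$.

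**Lemma 3.** Let $T_*=\sqrt{\log n}$, and let the labels be bounded. Suppose a path $(\tilde b,\tilde h)$ starts at zero and solves the frozen equations (1) on $[0,T_*]$, up to an error whose integral in the norm $|b|+\|h\|_\infty$ is at most $n^{-0.3}$.

(a) If the path is bounded uniformly in $n$, or if $\varphi=\tanh$, then the actual run stays within $n^{-1/4}$ of $(\tilde b,\tilde h,\vartheta_0)$ on $[0,T_*]$.

(b) Suppose the path is bounded. Suppose also that at time $T_*$ its residuals are uniformly $o(\lambda)$ and $\min_i|\nabla g(\tilde bu_i+\tilde h_i)|\ge c$. Then the actual and frozen runs both converge to interpolants, and both move by $o(1)$ after $T_*$. ∎

## 4 Decomposition under General Regimes

A network with redundant neurons has a continuum of clean solutions, and memorization can carry it far along this set. The next theorem requires neither identifiability nor small noise. Define the *sensitivity*

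$$S(\theta)=\mathbb E\,|\nabla_hF(\theta,u,0)|^2 .$$

**Theorem 3 (Memorization Rewards Sensitivity).** Suppose $R(\bar\theta_T)\to0$ as $T\to\infty$. Let $\Theta$ be a compact set containing $\theta_0$, and let $T_\Theta$ be the exit time of standard training from $\Theta$. For every $\eta>0$ there are $\tau,M>0$ such that, for every fixed $\tau_0\in(0,\tau)$, whp

$$\big|\nabla R(\theta_T)-\sigma^2\lambda T\,\nabla S(\theta_T)\big|\le\eta\lambda T\tag{4}$$

for all $T\in[\tau_0/\lambda,\min\{\tau/\lambda,T_\Theta\}]$ outside a set of logarithmic measure at most $M$.

Since $M$ does not depend on $\tau_0$, the exceptional set can be made an arbitrarily small fraction of the window $[\tau_0/\lambda,\tau/\lambda]$ in logarithmic measure.

**Corollary 1.** Suppose in addition that $\sigma>0$ and that $\nabla S\neq0$ on $\{R=0\}\cap\Theta$. For suitable $\tau,M$, we have $\mathrm{ER}(T)\ge c\,\sigma^4(\lambda T)^2$ at the nonexceptional times.

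When $V\asymp\sigma$, this matches Theorem 1(a). The condition on $\nabla S$ is automatic in a common situation. Suppose the first layer is fully connected, the readout $a$ is linear and trained, $\mathcal U$ is a convex body, and $f^*$ is nonconstant. Then $a\cdot\nabla_aS=2S$. Also $S>0$ at every clean solution, since $S=0$ would make the predictor constant on $\mathcal U$. **Such a network cannot both keep $\theta$ bounded and remain consistent throughout memorization.**

**Proof Sketch.** Let $\ell$ be the training loss minus its value at the true target. The quantity $-\ell/T-\|W\|^2/(2T^2)$ is bounded and almost increasing. Its derivative controls $\|\dot W-W/T\|^2/T$. At most times, therefore, the offsets equal $T$ times their current velocity up to a small error, whatever path $\theta$ has taken. Substituting this into the equation for $\theta$ gives (4). See Appendix D. ∎

### 4.1 Tanh Networks with Linear Ground Truth

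**Settings.** Take the settings of Section 3.1 with $\varphi=\tanh$, $u$ uniform on $\{\pm1\}$, and $f^*(u)=\mu u$. The target is linear in the input, and a single neuron would suffice to represent it.

For almost every $\vartheta_0$ we have $\nabla g(0)\ne0$. Let $z(y)$ solve

$$z'=\frac{\nabla g(z)}{|\nabla g(z)|^2},\qquad z(0)=0,\tag{5}$$

on its maximal interval $\mathcal I$. Then $g(z(y))=y$, so $\mathcal I$ consists of output values reached along the gradient line through the origin.

**Theorem 4 (Failure for a Linear Target).** Fix any depth and widths. For almost every $\vartheta_0$, all but finitely many $\mu\in\mathcal I$, and every noise law with $\sigma>0$ and $[-V,V]\subset\mathcal I$, the limits (3) hold. Moreover, there are $c,C,\tau,M>0$ such that, for every fixed $\tau_0\in(0,\tau)$, whp

$$c\,\sigma^4(\lambda T)^2\le\mathrm{ER}(T)\le C\,\sigma^4(\lambda T)^2$$

for all $T\in[\tau_0/\lambda,\tau/\lambda]$ outside a set of logarithmic measure at most $M$.

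Taking $\tau_0=\tau e^{-2M}$ gives diverging times at which ER is bounded below, so DDC fails.

**Proof Sketch.** Theorem 3 applies on all of $\mathbb R^m$, because the frozen network has bounded derivatives. It remains to exclude critical points of $S$ near the level set $\{g=\mu\}$, including those at infinity. Appendix E does this through the following lemma.

**Lemma 4.** For almost every $\vartheta_0$, only finitely many $\mu$ admit a sequence $b_l$ with $g(b_l)\to\mu$ and $\nabla S(b_l)\to0$.

The value $\mu=0$ is always one of them, since $g(0)=0$ and $S$ is even. Variance training thus probes the network at an exceptional level. ∎

**Remark.** These results leave the theorems of Teng et al. untouched, since those assume DDC or verify it in other models. They also have limits. ReLU is not covered, and the constants depend on the architecture and may decay with width. In Theorems 2 and 4, the input scale makes the upper layers move slowly, and we need slowly decaying $\lambda$ to control variance training. Theorems 1 and 3 have neither restriction. For redundant networks, the lower bounds concern the memorization phase, and the risk of their final interpolant remains open.

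# Supplementary Materials

"ULLN" refers to the uniform law of large numbers for bounded functions that depend continuously on a compact parameter. Differential inequalities for norms are understood in the sense of upper Dini derivatives.

## A Proof of Lemma 1

(a) By Bernstein's inequality and a union bound, whp every entry of $K-I$ is $O(\sqrt{\log n/D})$. Sum over a row and use $D\ge n^3$. In particular, $\frac12I\preceq K\preceq2I$.

(b) The rows of $W$ lie in the span of the $\xi_i$, so $\|W\|^2\le2\|h\|_n^2/\lambda$. For a fresh $\xi$, the Gaussian vector $W\xi$ therefore has second moment at most $2\|h\|_n^2\,n/D=O(n^{-2})$. The growth condition on $\nabla_hF$ gives the claim.

(c) Stop when $|\theta-\bar\theta|$ or $\|h\|_\infty$ reaches one. Until then $|\dot h_i|\le C\lambda$, and the ULLN gives $\dot\theta=-\frac12\nabla R(\theta)+O(\|h\|_\infty)+o(1)$. Apply Grönwall's inequality. ∎

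## B Proof of Theorem 1

Fix $\eta\in(0,V^3]$, and choose a fixed $T_0$ with $|\bar\theta_{T_0}-\theta^*|\le\eta$. Constants below are independent of $V$ and $\eta$. Whp, for large $n$, the numbers $\lambda$ and $n^{-1/3}$ and all ULLN errors below are at most $\eta$.

Let $t=\lambda(T-T_0)$ and $\hat t=\min\{t,1\}$, and use primes for $d/dt$. Put $\delta=\theta-\theta^*$ and $w=\langle e\Psi\rangle$. Then

$$\delta'=w/\lambda,\qquad h_i'=e_iQ_i+O(\eta\|e\|_\infty),\qquad e_i'=-\Psi_i\cdot\delta'-Q_i\cdot h_i' .$$

By Lemma 1(c), at $t=0$ we have $|\delta|+\|h\|_\infty+|w|\le C\eta$ and $\|e\|_\infty\le CV$.

**Step 1: convergence.** Fix a small $r_0>0$, assume $V\le r_0$, and stop when $|\delta|+\|h\|_\infty$ reaches $r_0$. Until then $\|e\|_\infty\le Cr_0$. Assumption 1 gives $|Q_i|^2\ge c$ and

$$\hat H:=\langle\Psi\Psi^\top-e\nabla^2_\theta F\rangle\succeq cI .$$

Differentiating and using $K\succeq I/2$, we obtain

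$$\|e\|_n'\le-c\|e\|_n,\qquad w'=-\hat Hw/\lambda+O(\|e\|_n),\qquad \|e\|_\infty'\le-c\|e\|_\infty+C|w|/\lambda .$$

Integrate these in order, decreasing $c$ if necessary:

$$|w|\le C\eta e^{-ct/\lambda}+C\lambda Ve^{-ct},\qquad\|e\|_\infty\le CVe^{-ct},\qquad|\delta|+\|h\|_\infty\le C(V\hat t+\eta).\tag{6}$$

If $V_0$ is small, the stopping time is therefore infinite. The velocities are integrable, so the flow converges, and its limit interpolates.

**Step 2: $\delta$ is of second order.** Let $\gamma_i(t)=\int_0^te_i$ and $E(t)=V^2\hat t+\eta$. By (6) and Taylor's formula,

$$h_i=\gamma_iq_i+O(E),\qquad e_i=\epsilon_i-\psi_i\cdot\delta-s_i\gamma_i+O(E).$$

Since $\int_0^tw=\lambda(\delta(t)-\delta(0))$, we also have

$$\langle e\psi\rangle=w+O(E)=O(E),\qquad\langle\gamma\psi\rangle=\int_0^tw+O(E)=O(E).$$

Remove the first-order response by setting $\tilde\gamma_i=\gamma_i-\epsilon_i(1-e^{-s_it})/s_i$. Then $\tilde\gamma(0)=0$ and

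$$\tilde\gamma_i'=-\psi_i\cdot\delta-s_i\tilde\gamma_i+O(E).\tag{7}$$

The noise is centered and independent of $u$. Hence the ULLN over $t\in[0,\infty]$ gives $\langle\tilde\gamma\psi\rangle=O(E)$ and $\langle\tilde\gamma'\psi\rangle=O(E)$.

Averaging (7) against $\psi$ yields $|\delta|\le C(\|\tilde\gamma\|_n+E)$. Averaging it against $\tilde\gamma$ then yields

$$\big(\|\tilde\gamma\|_n^2\big)'\le-2c\|\tilde\gamma\|_n^2+CE\big(|\delta|+\|\tilde\gamma\|_n\big)\le-c\|\tilde\gamma\|_n^2+CE^2 .$$

As $E$ is nondecreasing, $\|\tilde\gamma\|_n\le CE$. Therefore

$$|\delta(t)|\le C(V^2\hat t+\eta).\tag{8}$$

On $[0,T_0]$, Lemma 1 gives $\sqrt{\mathrm{ER}}-\sqrt{\mathrm{BER}}\to0$ uniformly. Since $\eta$ is arbitrary, (8) proves (a).

**Step 3: the limit.** We now know that $\delta=O(V^2)$ at all times $t\ge0$. Hence

$$Q_i=q_i+\gamma_iB_iq_i+O(V^2),\qquad\Psi_i=\psi_i+\gamma_iA_iq_i+O(V^2).$$

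Multiply by $e_i=\gamma_i'$ and integrate, using $\int_0^\infty\|e\|_\infty\le CV$. At $t=\infty$ this gives

$$h_i=\gamma_iq_i+\tfrac12\gamma_i^2B_iq_i+O(V^3),\qquad\langle\gamma\psi\rangle+\tfrac12\langle\gamma^2Aq\rangle=O(V^3).\tag{9}$$

Expanding the interpolation condition $e_i(\infty)=0$ gives

$$\epsilon_i=\psi_i\cdot\delta+s_i\gamma_i+\gamma_i^2\,q_i^\top B_iq_i+O(V^3).\tag{10}$$

In particular, $\gamma_i^2=\epsilon_i^2/s_i^2+O(V^3)$. Multiply (10) by $\psi_i/s_i$, average, and eliminate $\langle\gamma\psi\rangle$ using (9). By the law of large numbers,

$$\mathbb E[\psi\psi^\top/s]\,\delta=\sigma^2J+O(V^3).$$

Finally, use $R(\theta^*+\delta)=\delta^\top H\delta+O(|\delta|^3)$ and Lemma 1(b). ∎

## C Proof for Fully Connected Networks

We use the curve (5) for general $\varphi$. For $y\in\mathcal I$, let $\chi(t,y)$ solve

$$\partial_t\chi=(y-g(\chi))\nabla g(\chi),\qquad\chi(0,y)=0 .\tag{11}$$

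Then $\chi=z(y_t)$, where $\dot y_t=(y-y_t)|\nabla g(z(y_t))|^2$. For $y$ in a compact subset of $\mathcal I$, the path is therefore bounded, has $|\nabla g(\chi)|\ge c$, and converges to $z(y)$ at a uniform exponential rate.

### C.1 Proof of Lemma 2

**Step 1: two generic properties.** Since $\varphi(0)=0$, every derivative of $g_\vartheta$ at zero is a polynomial in $\vartheta$.

For each $a\in\mathbb R^m$, the derivatives of $g_a(z)=\sum_ja_j\varphi(z_j)$ at zero are limits of such derivatives. This is immediate for $L=2$. For $L>2$, take $\varepsilon a$ as the first row of $W_2$ and connect the first units of the later hidden layers with weight one. Use the readout weight $\varepsilon^{-1}\varphi'(0)^{2-L}$, set all other weights to zero, and let $\varepsilon\to0$.

Consequently, a polynomial in these derivatives that is nonzero at some $g_a$ is nonzero for almost every $\vartheta$. This applies to $|\nabla g(0)|^2$ and to the following two quantities.

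First, for $a=(1,0,\dots,0)$ we have $z(y)=\varphi^{-1}(y)a$ near zero. The local inverse $\varphi^{-1}$ is not a polynomial of degree at most two. Otherwise $c_1\varphi(x)+c_2\varphi(x)^2=x$ would hold on all of $\mathbb R$ by analyticity, which forces $c_2=0$ and makes $\varphi$ linear. Thus $z^{(l)}(0)\ne0$ for some $l\ge3$. In general, $z^{(l)}(0)$ is a polynomial in the derivatives of $g$, divided by a power of $|\nabla g(0)|^2$. So $z''$ is nonconstant for almost every $\vartheta_0$.

Second, choose $l_1<\dots<l_m$ with $\varphi^{(l_i+1)}(0)\neq0$, and define the homogeneous polynomial

$$P(b)=\det\Big[\partial_u^{\,l_i}\nabla g(ub)\big|_{u=0}\Big]_{i\le m}.$$

For $g_a$, the value $P(\nabla g(0))$ is a nonzero multiple of $\det[a_j^{l_i+1}]$, which is not identically zero. So $P(\nabla g(0))\ne0$ for almost every $\vartheta_0$.

Fix such a $\vartheta_0$. The curve $z$ is analytic, and $z(\mu)/\mu\to\nabla g(0)/|\nabla g(0)|^2$ as $\mu\to0$. We can therefore fix a small $\mu>0$ such that $b^*=z(\mu)$ satisfies

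$$z''(\mu)\ne z''(0),\qquad P(b^*)\ne0,\qquad\nabla g(ub^*)\ne0\quad(|u|\le1).$$

The middle condition implies that the vectors $\nabla g(ub^*)$, $0<u<1$, span $\mathbb R^m$.

**Step 2: the law of $u$.** For small $\alpha>0$, let $u=1$ with probability $\alpha$, and let $u$ be uniform on $[0,1]$ with probability $\alpha^2$. Otherwise let $u=-\alpha'$, where $\alpha'=(\alpha+\alpha^2/2)/(1-\alpha-\alpha^2)$. Constants in the rest of this proof do not depend on $\alpha$.

We have $\mathbb Eu=0$, $s>0$ and $H\succeq c\alpha^2I$. Since $\psi=u\nabla g$ and $A=u\nabla^2g$, formula (2) becomes $J=\mathbb E[u\,\kappa(ub^*)]$, where

$$\kappa=\frac{\nabla^2g\,\nabla g}{2|\nabla g|^4}-\frac{\nabla g^\top\nabla^2g\,\nabla g}{|\nabla g|^6}\nabla g .$$

Differentiating (5) shows that $\kappa(z(y))=z''(y)/2$. Hence, for small $\alpha$,

$$J=\frac\alpha2\big(z''(\mu)-z''(0)\big)+O(\alpha^2)\ne0 .$$

**Step 3: the population flow reaches $b^*$.** Write $R/\alpha=R_1+\alpha R_2$ with $R_1=(g(b)-\mu)^2$. The gradient of $R_2$ is bounded on compact sets, uniformly in $\alpha$. Rescale time so that $b$ follows the gradient flow of $R/(2\alpha)$.

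The flow of $R_1/2$ is $\chi(t,\mu)$, and $\nabla^2R_1\succeq-C|g-\mu|I$ on compact sets. Thus $d=|b-\chi(t,\mu)|$ satisfies

$$\dot d\le C(e^{-ct}+d)\,d+C\alpha .$$

While $t\le\alpha^{-1/3}$ and $d\le\sqrt\alpha$, Grönwall's inequality gives $d\le C\alpha^{2/3}$. For small $\alpha$ this closes the bootstrap. So $|b-b^*|\le C\alpha^{2/3}$ at time $\alpha^{-1/3}$.

Now put $v=b-b^*$ and $r=g(ub)-g(ub^*)$. Then $\nabla_br\cdot v=r+O(u^2|v|^2)$. For small $v$,

$$\nabla R\cdot v\ge\mathbb Er^2-C\,\mathbb Eu^4\,|v|^4\ge c\alpha^2|v|^2-C\alpha|v|^4 .$$

The flow therefore converges to $b^*$ from a ball of radius $c\sqrt\alpha$, which it enters when $\alpha$ is small. ∎

### C.2 Proof of Lemma 3

(a) Near the reference path, the vector field is $C$-Lipschitz in the norm $|b|+\|h\|_\infty+|\vartheta|$, and $|\dot\vartheta|\le Cn^{-2}$. For tanh, these bounds are global in $(b,h)$. Grönwall's inequality bounds the deviation by $Ce^{CT_*}n^{-0.3}\le n^{-1/4}$.

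(b) By (a), $\|e(T_*)\|_\infty=o(\lambda)$. While the state remains within a small fixed distance of its value at $T_*$, we have $|Q_i|\ge c$. Hence

$$\tfrac d{dT}\|e\|_n\le-c\lambda\|e\|_n,\qquad\tfrac d{dT}\|e\|_\infty\le-c\lambda\|e\|_\infty+C\|e\|_n ,$$

$$|\dot b|+|\dot\vartheta|\le C\|e\|_n,\qquad\|\dot h\|_\infty\le C\lambda\|e\|_\infty .$$

The remaining path length is at most $C\|e(T_*)\|_\infty/\lambda=o(1)$. The state therefore never leaves the neighborhood, and the residuals tend to zero. The same argument applies when $\dot\vartheta=0$. ∎

### C.3 Proof of Theorem 2

Take the problem from Lemma 2, and put $\Gamma=\Delta^\top H\Delta>0$. Choose $\sigma$ small enough that $V\le V_0$ and $[-V,V]\subset\mathcal I$. Since $\lambda T_*\ge1/\lambda$, we have $e^{-c\lambda T_*}=o(\lambda)$.

**Variance training.** Use the reference path $\tilde b=0$, $\tilde h_i=\chi(\lambda T,\epsilon_i)$. Its error in the equation for $h_i$ is $O(n^{-1/3})$.

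Its error in the equation for $b$ is $\langle u\,\partial_t\chi(\lambda T,\epsilon)\rangle$. This is an average of bounded, independent, centered vectors. The integral of its norm thus has expectation $O(T_*/\sqrt n)$.

By Markov's inequality, both parts of Lemma 3 apply whp. So $b\to0$ and $\vartheta\to\vartheta_0$ uniformly in time. Since $g(0)=0$, Lemma 1(b) gives $\sup_T\mathrm{VER}(T)\to0$.

The training mean squared error is at most $\sigma^2e^{-c\lambda T}+o(1)$, and the test mean squared error is at least $\sigma^2$. Hence, uniformly in $T$,

$$\mathrm{Gap}(T)\ge c\,\sigma^2\min\{\lambda T,1\}-o(1).\tag{12}$$

**Standard and bias training.** Use the frozen runs as reference paths. By (6), both parts of Lemma 3 apply. The actual and frozen runs therefore differ by $o(1)$ uniformly in time.

Theorem 1(b) now gives (b). Theorem 1(a) and (12) give (c), since $V/\sigma$ is fixed. For bias training, (8) holds with arbitrarily small $V$, which proves the second limit in (3). ∎

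## D Proof of Theorem 3 and Corollary 1

Write $t=\lambda T$. Constants below do not depend on $\tau_0$ or $\eta$. While $\theta\in\Theta$ and $\|h\|_\infty\le1$, the residuals and the derivatives of $F$ are bounded. For small $\tau$ and $T\le\min\{\tau/\lambda,T_\Theta\}$, it follows that

$$\|h\|_\infty\le Ct,\qquad\|\dot W\|^2\le C\lambda,\qquad\|W\|^2\le C\lambda T^2 .$$

From now on $t\ge\tau_0$. Since $\tau_0$ is fixed, every $o(1)$ term is whp at most $t^2$.

**Step 1: size of the loss.** Let $\ell=\frac12\langle e^2-\epsilon^2\rangle$, and let $\ell_0(\theta)$ be its value at $W=0$. By the ULLN, $\ell_0\to R/2$ in $C^1$ on $\Theta$. Also $|\ell-\ell_0|\le Ct$.

The loss decreases along the flow and $R(\bar\theta_T)\to0$, so Lemma 1(c) gives $\ell\le o(1)$ throughout the window. Therefore

$$|\ell|\le Ct,\qquad R(\theta_T)\le Ct .\tag{13}$$

**Step 2: the monotonicity formula.** Define

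$$\mathcal Q=-\frac\ell T-\frac{\|W\|^2}{2T^2},\qquad\mathcal D=|\dot\theta|^2+\Big\|\dot W-\frac WT\Big\|^2 .$$

Since $\dot\ell=-|\dot\theta|^2-\|\dot W\|^2$, we have the exact identity

$$\dot{\mathcal Q}=\frac{\mathcal D}T+\frac{\ell+\operatorname{tr}(W^\top\dot W)}{T^2}.$$

Now $\operatorname{tr}(W^\top\dot W)=\langle e\,Q\cdot h\rangle$. Expanding the loss from $h$ back to zero gives

$$\ell+\operatorname{tr}(W^\top\dot W)=\ell_0+O(t^2)\ge-Ct^2 .$$

Thus $\dot{\mathcal Q}\ge\mathcal D/T-C\lambda^2$. Since $|\mathcal Q|\le C\lambda$, integration over the window yields

$$\int\mathcal D\,\frac{dT}T\le C\lambda .$$

For any $\eta_1\in(0,1)$, we therefore have $\mathcal D\le\eta_1^2\lambda$ outside a set of logarithmic measure at most $M=C/\eta_1^2$.

**Step 3: the equation at such a time.** Evaluate $\psi,q,A$ at $(\theta_T,u,0)$, and put $r=F(\theta_T,u,0)-f^*(u)$. By (13) and the ULLN, $\|r\|_n\le C\sqrt t$. Since $K\preceq2I$,

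$$\|h-T\dot h\|_n\le\sqrt{2\lambda}\,\|W-T\dot W\|\le2\eta_1t .$$

Together with (1) and $e=\epsilon-r+O(t)$, this gives

$$\|h-t\epsilon q\|_n\le Ct(\eta_1+\sqrt t).$$

Expand the equation for $\theta$ and apply the ULLN:

$$\begin{aligned}\dot\theta&=-\nabla\ell_0+\big\langle(\epsilon-r)Ah-(q\cdot h)\psi\big\rangle+O(t^2)\\&=-\tfrac12\nabla R+t\big\langle\epsilon^2Aq-\epsilon|q|^2\psi\big\rangle+t\,O(\eta_1+\sqrt t)\\&=-\tfrac12\nabla R+\tfrac12\sigma^2t\,\nabla S+t\,O(\eta_1+\sqrt t).\end{aligned}$$

Finally, $|\dot\theta|\le\sqrt\lambda=o(1)$. Choosing $\eta_1$ and $\tau$ small proves (4).

**Proof of Corollary 1.** By compactness and (13), $|\nabla S(\theta_T)|\ge c_0>0$ when $\tau$ is small. Take $\eta=\sigma^2c_0/2$. Then (4) gives $|\nabla R|\ge c_0\sigma^2t/2$. Conclude using $|\nabla R|\le C\sqrt R$ and Lemma 1(b). ∎

## E Proof for Tanh Networks

### E.1 Proof of Lemma 4

We use two standard results.

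- A set definable in the real exponential field is a finite union of $C^1$ cells (Wilkie, 1996; van den Dries, 1998, Chapter 7). Projection onto an initial block of coordinates maps each cell submersively onto a cell. Its fibers are connected $C^1$ cells.
- The image of a complex constructible set under a coordinate function is finite or cofinite (Chevalley's theorem).

Fix $W_3,\dots,W_L$ and write $U=W_2$. By Fubini's theorem, it suffices to treat almost every $U$.

**Step 1: compactification.** Put $v=\tanh b$. Then $g(b)=G(v)=G_0(Uv)$, where $G_0$ is smooth on the whole space and definable. With $p=\nabla G$ and $d_j=1-v_j^2$,

$$S(b)=\mathcal S(U,v):=\sum_jd_j^2p_j^2,\qquad\partial_{b_j}S=d_j\,\partial_{v_j}\mathcal S .$$

A sequence as in the lemma has a limit point $v\in[-1,1]^m$ with $G(v)=\mu$. This point lies in a relatively open face $\mathcal F$ of the cube, with free coordinates $N$. The pair $(U,v)$ then belongs to

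$$Z=\{(U,v):v\in\mathcal F,\ \partial_{v_i}\mathcal S=0\text{ for all }i\in N\}.$$

Decompose $Z$ into cells, with the coordinates of $U$ first. Discard the null set of $U$ covered by projected cells that are not open. There are finitely many faces and cells. It therefore suffices to show that $G$ is constant on each fiber of each remaining cell.

**Step 2: constants along a fiber.** On such a cell, $d\mathcal S=\nabla_U\mathcal S\cdot dU$. So $\mathcal S$ is constant on fibers and equals a $C^1$ function $s_0(U)$. Because the projection is a submersion onto an open set, $\nabla_U\mathcal S=\nabla s_0(U)$. Hence $\nabla_U\mathcal S$ is also constant on fibers.

Let $E_{ij}$ be the matrix unit. The numbers

$$\beta_{ij}=\tfrac12\,\partial_\varepsilon\mathcal S\big(U(I+\varepsilon E_{ij}),v\big)\big|_{\varepsilon=0}=d_j^2p_ip_j+v_j\sum_ld_l^2p_l\,\partial_{il}G$$

are therefore constant on the fiber. For $i\in N$, the equation $\partial_{v_i}\mathcal S=0$ says that the last sum equals $2v_id_ip_i^2$. Thus, for $i,j\in N$,

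$$\beta_{ij}=d_j^2p_ip_j+2v_iv_jd_ip_i^2,\qquad\beta_{ii}=d_ip_i^2(1+v_i^2).$$

Let $N_+=\{i\in N:\beta_{ii}\ne0\}$. For $i\in N\setminus N_+$, we have $p_i=0$ on the fiber. For $i\in N_+$, put

$$\omega_i=\beta_{ii}\,\frac{1-v_i^2}{1+v_i^2},$$

which equals $d_i^2p_i^2$ on the fiber. Eliminating $p_ip_j$ gives rational equations in $(v_i)_{i\in N_+}$ alone:

$$\sum_{j\in N_+}\omega_j=s_0(U),\qquad2v_iv_j(d_i\omega_i-d_j\omega_j)=d_i^2\beta_{ij}-d_j^2\beta_{ji}\quad(i,j\in N_+).\tag{14}$$

**Step 3: the system (14) has finitely many solutions.** Consider its complex solutions with all $v_j^2\ne-1$. Suppose a coordinate $v_i$ takes infinitely many values. By Chevalley's theorem, there is a sequence of solutions with $v_i\to\sqrt{-1}$, and hence $|\omega_i|\to\infty$. Pass to a subsequence along which every $v_j$ converges on the Riemann sphere.

If the limit of $v_j$ is not $\pm\sqrt{-1}$, then $\omega_j$ stays bounded. Otherwise $d_i,d_j\to2$ and $|v_iv_j|\to1$, so the second equation in (14) gives $\omega_j/\omega_i\to1$. Dividing the first equation by $\omega_i$ now shows that a positive integer equals zero, a contradiction.

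Since the fiber is connected, $v_i$ is constant on it for every $i\in N_+$. The coordinates outside $N$ are fixed, and $p_i=0$ for $i\in N\setminus N_+$. Hence $dG=\sum_ip_i\,dv_i=0$ along the fiber. ∎

### E.2 Proof of Theorem 4

The function $g$ is odd, so $R(b)=(g(b)-\mu)^2$ and $S(b)=|\nabla g(b)|^2$. The population flow is $\chi(T,\mu)$, and its risk tends to zero.

**Variance and bias training.** The argument for variance training in Appendix C.3 uses only $\mathbb Eu=0$ and $[-V,V]\subset\mathcal I$, so it applies unchanged. For bias training, use the reference path

$$\tilde b=\frac{\chi\big((1+\lambda)T,\mu\big)}{1+\lambda},\qquad\tilde h_i=\lambda u_i\tilde b .$$

It solves the frozen equations exactly when $K=I$, and its residuals are $O(e^{-cT})$. Lemma 3 gives $\sqrt{\mathrm{BER}(T)}\le C(e^{-cT}+\lambda)+o(1)$ uniformly in $T$. This proves (3).

**Standard training.** In the proof of Theorem 3, compactness of $\Theta$ was used only to bound $F$ and its derivatives and to apply the ULLN. For the frozen tanh network, the bounds hold on all of $\mathbb R^m$. So does the ULLN, because each average involved is a combination of finitely many sample moments of $(u,\epsilon)$ with bounded coefficients. Lemma 1(b) also holds for unbounded $b$, since $g$ is Lipschitz. Thus (4) and (13) hold with $\Theta=\mathbb R^m$.

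Take $\mu$ outside the finite set of Lemma 4. Then $|\nabla S|\ge c_0>0$ whenever $g$ is sufficiently close to $\mu$. Since $|\nabla S|\le C|\nabla g|$, both gradients are bounded above and away from zero there. By (13), this covers the whole window when $\tau$ is small.

Apply (4) with $\eta=\sigma^2c_0/2$ and $\nabla R=2(g-\mu)\nabla g$. Outside the exceptional set,

$$c\,\sigma^2\lambda T\le|g(b_T)-\mu|\le C\,\sigma^2\lambda T .$$

Since $\tau/\lambda\le T_*$ for large $n$, Lemma 3(a) transfers this estimate to the network with all layers trained. Lemma 1(b) completes the proof. ∎
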